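# Interactive Learning from Barely Informative Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Miller, Singh and Dubrawski showed that a comparison oracle reduces the label complexity of classification to that of a threshold, provided its error rate is at most of order $\varepsilon^2$ for target error $\varepsilon$. We show that the oracle only has to beat chance. Suppose it prefers a positive instance to a negative one with probability at least $(1+\gamma)/2$. Its errors are persistent and its answers within a class are arbitrary, so no underlying ranking exists. We label all but $\tilde O(\gamma^{-2})$ of $n$ points correctly, using $\tilde O(n/\gamma^2)$ comparisons, polylogarithmically many noisy labels, and time nearly linear in $n$. Hence every class that is efficiently PAC learnable without noise stays efficiently learnable, under every distribution, with a dimension-free number of noisy labels. Under Massart or adversarial label noise, VC dimension $d$ and disagreement coefficient $\theta$ require $\tilde\Theta(\theta d/\gamma^2)$ comparisons in the worst case. The algorithm also tolerates adversarial comparisons. Under Tsybakov label noise it raises their tolerable rate from $\varepsilon^{2\kappa}$ to $\varepsilon^{\kappa+1}$, up to logarithms, and we prove this exponent optimal for polynomial-size pools.

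## 1 Introduction

An expert who finds it hard to label an instance can often say which of two instances is more likely to be positive. Xu et al. [20] quantified the benefit. Their subroutine ADGAC sorts a pool by Quicksort and finds the class boundary by binary search, so its label complexity does not depend on the hypothesis class. Their model asks nothing of comparisons between two instances of the same class. This is natural: a physician may tend to rank sick patients above healthy ones without having any consistent ranking of the healthy.

The price is that comparisons across the classes must be almost perfect. To reach error $\varepsilon$, ADGAC needs a comparison error rate of $O(\varepsilon^2)$, and of $O(\varepsilon^{2\kappa})$ under Tsybakov label noise. Later work reaches constant error rates by changing the model. Hopkins et al. [14] assume that *all* comparisons are biased towards one true ranking, and their running time has exponent $\tilde O(\gamma^{-5})$ at bias $\gamma$. Zeng and Shen [21] assume that a comparison can be repeated with independent answers. This leaves the basic question open. Does the reduction to a threshold survive when comparisons are very noisy, cannot be repeated, and follow no ranking?

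**Our Contributions:** We show that it does, through a subroutine called Active Data Generation with Weak Comparisons (ADGWC).

- ADGWC labels a pool at $\tilde O(\gamma^{-2})$ comparisons per point, for every advantage $\gamma>0$. Its running time is nearly linear in the pool size and polynomial in $1/\gamma$. One analysis covers Massart, Tsybakov and adversarial noise in both oracles.
- A²-ADGWC learns any VC class with the label complexity of a threshold.
- PAC-ADGWC makes any efficient noise-free learner noise-tolerant and label-efficient. In particular, it learns halfspaces in polynomial time under arbitrary distributions.
- We prove lower bounds on comparison complexity and noise tolerance. For polynomial-size pools, the latter closes the gap between $\varepsilon^{2\kappa}$ and $\varepsilon^2$ left in [20]. The answer lies strictly between them when $\kappa>1$.

**Table 1.** Learning a generic hypothesis class, omitting logarithmic factors.

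| Label noise | Work | # Labels | # Comparisons | Tolerated comparison error |
|---|---|---|---|---|
| Massart or adversarial | [20] | $1$ | $\theta d$ | $\varepsilon^2$ |
| Massart or adversarial | **Here** | $1$ | $\theta d/\gamma^2$ | $(1-\gamma)/2$ random, plus $\gamma\varepsilon^2$ adversarial |
| Tsybakov | [20] | $\varepsilon^{2-2\kappa}$ | $\theta(d+\varepsilon^{2-2\kappa})$ | $\varepsilon^{2\kappa}$ |
| Tsybakov | **Here** | $\varepsilon^{2-2\kappa}$ | $\theta(d+\varepsilon^{2-2\kappa}+\gamma^{-2})/\gamma^2$ | $(1-\gamma)/2$ random, plus $\gamma\varepsilon^{\kappa+1}$ adversarial |

## 2 Preliminaries

**Notations:** Let $\mathbb C$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension $d\ge1$, and let $h^*\in\mathbb C$ be the target. The *error* of $h$ is $\Pr_{X\sim\mathcal P_{\mathcal X}}[h(X)\ne h^*(X)]$. Let $\mathbb C_r$ be the set of hypotheses with error at most $r$, and let $\mathrm{DIS}(V)$ be the set of instances on which members of $V$ disagree. The disagreement coefficient is $\theta=\max\{1,\sup_{r\ge\varepsilon}\Pr[\mathrm{DIS}(\mathbb C_r)]/r\}$.

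We write $x^+=\max(x,0)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides factors polylogarithmic in the parameters. A *cross pair* consists of one positive and one negative point under $h^*$.

**Problem Setup:** The learner draws i.i.d. points from $\mathcal P_{\mathcal X}$. It may request the label $Y\in\{\pm1\}$ of a drawn point, or the comparison $Z(x,x')\in\{\pm1\}$ of two drawn points. Given the points, answers to different queries are independent. Repeating a query returns the same answer.

By presenting each pair in random order, as in [20], we may assume $Z(x,x')=-Z(x',x)$. Define
$$a(x)=h^*(x)\,\mathbb E[Y\mid x],\qquad A(x,x')=\mathbb E[Z(x,x')\mid x,x'].$$
We measure noise by how far an oracle falls short of a chosen advantage. The learner knows the advantages $\lambda,\gamma\in(0,1]$.

**Condition 1 (Labeling Oracle).** $\ \mathbb E\big[(1-a(X)/\lambda)^+\big]\le\nu$.

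**Condition 2 (Comparison Oracle).** For independent $X,X'$,
$$\mathbb E\big[(1-A(X,X')/\gamma)^+\,\mathbb 1\{h^*(X)=1,\ h^*(X')=-1\}\big]\le\nu'.$$

These conditions contain the usual ones.

- *Adversarial noise.* At $\lambda=1$, the expectation in Condition 1 is $2\Pr[Y\ne h^*(X)]$. At $\gamma=1$, the expectation in Condition 2 is exactly the comparison noise level of [20].
- *Massart noise.* If $a\ge\lambda$ everywhere, then $\nu=0$. If $A\ge\gamma$ on all positive–negative pairs, then $\nu'=0$. If the latter fails on a set of pairs of measure $\beta$, one can take $\nu'=2\beta/\gamma$.
- *Tsybakov noise.* We use the margin form from the proofs in [20]: $\Pr[a(X)<t]\le\mu t^{1/(\kappa-1)}$ for $0<t\le1$. Then $\nu\le c\varepsilon$ holds with $\lambda=\Theta(\varepsilon^{\kappa-1})$.

Nothing is assumed about pairs within a class. Our proofs even allow their answers to be chosen by an adversary who sees the interaction so far.

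## 3 Active Data Generation with Weak Comparisons (ADGWC)

Consider two equally large classes, each perfectly ordered internally, with a small advantage $\gamma$ on cross pairs. Quicksort inverts a $(1-\gamma)/2$ fraction of the cross pairs in expectation [1]. Counting wins puts the best negatives far above the worst positives. In both cases the strong but irrelevant signal within the classes hides the weak signal between them.

We therefore train a predictor that does well on the cross pairs alone, without knowing which pairs these are.

### 3.1 Algorithm Description

Subroutine 1 divides a set $U$ of even size into a lower and an upper half. It uses one symmetric matrix $M^{ij}$ for each ordered pair of distinct points. Unless stated otherwise,
$$Q^{ij}=e_ie_i^\top-\tfrac12(e_ie_j^\top+e_je_i^\top),\qquad M^{ij}=Q^{ij}\oplus Q^{ji}\in\mathbb R^{2|U|\times2|U|}.\tag{1}$$
The number $\pi_t(i,j)$ is the weight given to "$i$ belongs below $j$". Set $c_0=2^{-17}$ and $\eta=c_0\gamma$. Constants are not optimized.

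> **Subroutine 1: Split$(U,T)$**
>
> 1. Set $H_1=0$. For $t=1,\dots,T$:
>    - For all $i\ne j$, compute $\omega_{ij}$ within $1/T$ of $\operatorname{tr}(e^{H_t}M^{ij})$. Set $\pi_t(i,j)=\omega_{ji}^+/(\omega_{ij}^++\omega_{ji}^+)$, with $0/0=1/2$.
>    - Draw a uniformly random pair $\{i,j\}\subseteq U$. If no call has queried it yet, query it and set $z_{ij}=-z_{ji}=Z(i,j)$. Otherwise set $z_{ij}=z_{ji}=0$.
>    - Set $c_{ij}=z_{ij}\pi_t(i,j)$ if $\omega_{ij}>0$, and $c_{ij}=\pi_t(i,j)$ otherwise. Define $c_{ji}$ likewise.
>    - Set $G_t=c_{ij}M^{ij}+c_{ji}M^{ji}$ and $H_{t+1}=H_t+\eta G_t-\eta^2G_t^2$.
> 2. Let $\bar\pi=T^{-1}\sum_t\pi_t$. Order the points $i$ by the score $\sum_{j\ne i}\bar\pi(j,i)$ and return the two halves.

Subroutine 2 applies Split to overlapping windows of decreasing length. Its input is a subset $S$ of a sample of size $n$. It may leave $\varepsilon n$ points unlabeled and mislabel $\zeta n$ points. Its parameters are as follows.

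- $w$ is the largest power of two not exceeding $\varepsilon n/6$.
- $\Lambda$ is the least power of two that is at least $\log(10^4/\zeta)$.
- $\ell=\log(6n^2/\delta)$, $K=\lceil\ell/\eta^2\rceil$ and $R=8\Lambda\lceil\log_2 2n\rceil$.
- $g$ is the least power of two that is at least $4KR/c_0$.

> **Subroutine 2: ADGWC$(S,n,\varepsilon,\zeta,\delta)$**
>
> 1. If $|S|\le\varepsilon n$, label nothing and stop. Otherwise pad $S$ to the next power of two, $m'$, with dummy positives that have label $1$ and beat every real point. List the points in any order.
> 2. For $b=m'/2,\,m'/4,\dots,w/\Lambda$, perform rounds $r=1,\dots,8\Lambda$. In round $r$, for each $j\equiv r\pmod2$ with $0<j<m'/b$:
>    - Partition the *window* of positions $(j-1)b+1,\dots,(j+1)b$ uniformly at random into groups of size $g$.
>    - Run Split$(U,gK)$ on each group $U$. Move the lower halves to the first $b$ positions of the window and the upper halves to the last $b$.
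> 3. Cut the list into blocks $1,\dots,m'/w$ of length $w$. Let $J=\lceil\log_2(m'/w+1)\rceil$. The *vote* of a block is the majority label of $q=\lceil8\lambda^{-2}\log(2J/\delta)\rceil$ of its points, sampled without replacement. Fictitious blocks $0$ and $m'/w+1$ vote $-1$ and $1$. Find by binary search a block $t$ that votes $-1$ while block $t+1$ votes $1$.
> 4. Label positions up to $(t-3)w$ negative and positions after $(t+3)w$ positive.

### 3.2 Theoretical Analysis of ADGWC

Our main theorem needs no hypothesis class.

**Theorem 3.** *Assume Conditions 1 and 2. Let $\varepsilon,\delta\le1/2$, $0<\zeta\le\lambda\varepsilon$, and*
$$\varepsilon n\ge C\big(\gamma^{-2}\log^2(1/\zeta)\log^2(n/\delta)+\lambda^{-2}\log(n/\delta)\big).\tag{2}$$
*Let $S$ be any $m$ points of an i.i.d. sample of size $n$, chosen before that sample is queried. With probability at least*
$$1-\delta-\frac{C\nu}{\varepsilon}-\frac{C\nu'\log^2(1/\zeta)}{\varepsilon\zeta},\tag{3}$$
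*ADGWC leaves at most $\varepsilon n$ points of $S$ unlabeled and mislabels at most $\zeta n$. It uses $O(m\gamma^{-2}\log(1/\zeta)\log^2(n/\delta))$ comparisons and $O(\lambda^{-2}J\log(2J/\delta))$ labels, where $J=O(\log(1/\varepsilon))$. Its running time is $m\cdot\mathrm{poly}(1/\gamma,\log(n/(\zeta\delta)))$.*

For Massart oracles, take $\zeta=1/(2n)$. Then all but $\tilde O(\gamma^{-2}+\lambda^{-2})$ points receive a label, and every such label is correct.

If computation is unrestricted, knowledge of $\mathbb C$ can save comparisons.

**Theorem 4.** *Suppose in addition that $n\ge Cd(\gamma\zeta)^{-2}\log^C(n/\delta)$. A variant of ADGWC that knows $\mathbb C$ has the same output guarantee and label complexity, and uses $\tilde O\big(\frac mn\cdot\frac{d}{\zeta\gamma^2}\big)$ comparisons.*

## 4 A²-ADGWC: Learning a Generic Hypothesis Class

Following [20], we place the subroutine inside the A² algorithm [4]. Start from $V_0=\mathbb C$. In iteration $i$, draw $n_i$ points and run ADGWC on those in $\mathrm{DIS}(V_{i-1})$, with $\varepsilon_i=2^{-i}/8$ and $\zeta_i=\lambda\varepsilon_i$. Let $V_i$ consist of the members of $V_{i-1}$ that contradict at most $\zeta_in_i$ of the returned labels. In this section and the next, $\varepsilon,\delta\le1/10$.

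**Theorem 5.** *Assume Conditions 1 and 2 with*
$$\nu\le c\varepsilon,\qquad\nu'\le c\lambda\varepsilon^2/\log^2(1/(\lambda\varepsilon)).$$
*With probability $1-\delta$, one can find $\hat h\in\mathbb C$ of error at most $\varepsilon$ from polynomially many unlabeled points, with label and comparison complexity*
$$\mathsf{SC}_{\rm label}=O\Big(\frac1{\lambda^2}\log^2\frac1\varepsilon\,\log\log\frac1\varepsilon\,\log\frac1\delta\Big),\qquad \mathsf{SC}_{\rm comp}=\tilde O\Big(\frac\theta{\gamma^2}\min\Big\{\frac d\lambda,\ d+\frac1{\lambda^2}+\frac1{\gamma^2}\Big\}\Big).$$

The label complexity depends on neither the class nor $\gamma$. Weak comparisons therefore cost only more comparisons. Under Tsybakov noise the label complexity is $\tilde O(\varepsilon^{2-2\kappa})$, which matches [20, Theorem 10], and the tolerance is $\varepsilon^{\kappa+1}/\log^2(1/\varepsilon)$.

When $\nu'=0$, we may take $\zeta_i=1/(2n_i)$. Then $V_i$ is the set of hypotheses consistent with all returned labels. The second bound in the minimum is thus attained in polynomial time whenever consistency is tractable, as it is for halfspaces.

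## 5 PAC-ADGWC: Efficient Learning under Any Distribution

PAC-ADGWC labels one pool with ADGWC and feeds random labeled points from it to a noise-free learner.

**Theorem 6.** *Let $\mathcal L$ learn $\mathbb C$ from $s$ noise-free examples, under every distribution, to error $\varepsilon/20$ with probability $0.99$. Put $\zeta=\min\{\lambda\varepsilon,1/s\}/200$. Assume Conditions 1 and 2 with $\nu\le c\varepsilon$ and $\nu'\le c\varepsilon\zeta/\log^2(1/\zeta)$. With probability $1-\delta$, one can find a hypothesis of error at most $\varepsilon$ with*
$$\mathsf{SC}_{\rm label}=O\Big(\frac1{\lambda^2}\log\frac1\varepsilon\,\log\log\frac1\varepsilon\,\log\frac1\delta\Big),\qquad\mathsf{SC}_{\rm comp}=\tilde O\Big(\frac{s+\lambda^{-2}+\gamma^{-2}}{\varepsilon\gamma^2}\Big).$$
*The algorithm calls $\mathcal L$ $O(\log(1/\delta))$ times and has polynomial overhead. If $\mathcal L$ is proper, $s$ can be replaced by $d$ in $\mathsf{SC}_{\rm comp}$.*

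Since $\gamma$ may be polynomially small, comparisons may also become arbitrarily noisy near the decision boundary.

**Corollary 7.** *Let the labels have Massart ($\kappa=1$) or Tsybakov noise. Suppose that, for constants $\mu',\alpha>0$ and all $0<t\le1$,*
$$\Pr[h^*(X)=1,\ h^*(X')=-1,\ A(X,X')<t]\le\mu't^\alpha.$$
*Every class that is PAC learnable in polynomial time without noise is then learnable in polynomial time, under every distribution, with $\varepsilon^{2-2\kappa}\,\mathrm{polylog}(1/\varepsilon)\log(1/\delta)$ labels.*

This covers halfspaces, polynomial threshold functions of fixed degree, and parities. The efficient algorithm of [20] requires halfspaces and a log-concave distribution. From Massart labels alone, distribution-free learning of halfspaces to this accuracy is intractable under the subexponential hardness of Learning with Errors [10].

## 6 Lower Bounds

Both bounds hold for randomized, improper learners with unlimited computation.

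### 6.1 Lower Bound on Comparison Complexity

**Theorem 8.** *Let $\gamma\le1/2$, and let $M$ be an integer with $20\le M\le1/(2\varepsilon)$. There are a class of VC dimension $d$ and a distribution with $\theta\le2M$ such that the following holds, even with noise-free labels and $\nu'=0$. Any learner limited to $dM/400$ labels and $dM/(4000\gamma^2)$ comparisons has error above $\varepsilon$ with probability at least $0.4$ on some target.*

Thus the comparison bound of Theorem 5 is optimal up to logarithms when $\lambda$ is constant. It is also optimal for every $\lambda$ when $d\ge\lambda^{-2}+\gamma^{-2}$.

### 6.2 Noise Tolerance of Comparisons

The $\varepsilon^2$ barrier of [20, Theorem 12] concerns learners that threshold the oracle's score. The next result applies to every learner and shows that the factor $\lambda$ in Theorem 5 is needed.

**Theorem 9.** *Let $\varepsilon\le1/8$, $\lambda\in(0,1]$ and $n,d\ge2$. There is a class of VC dimension at most $d$ with the following property. Suppose a learner draws at most $n$ points and requests fewer than $\lfloor cd/\log(n/\lambda)\rfloor$ labels, with any number of comparisons. Then it has error above $\varepsilon$ with probability greater than $1/3$ on an instance that satisfies $\nu=0$ and $\nu'\le C\lambda\varepsilon^2$ for every $\gamma$. For $\lambda=\varepsilon^{\kappa-1}$, this instance has Tsybakov label noise with $\mu=8$.*

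For polynomial-size pools, comparisons therefore reduce learning to a threshold up to noise level $\nu'=\tilde\Theta(\lambda\varepsilon^2)$ and no further.

## 7 Conclusion

Comparisons need not be accurate, repeatable or transitive to remove the dimension from the label complexity. Any advantage on cross pairs suffices, at a cost of $\tilde O(\gamma^{-2})$ comparisons per point. We have not determined the exact comparison complexity when $\lambda$ is small and $d<\lambda^{-2}+\gamma^{-2}$, nor the optimal logarithmic factors.

## A Our Techniques

**Regret on every cut.** Treat each bipartition of $U$ as an expert that is awake only on the pairs crossing it. A sleeping-experts bound [5] then prevents gains within a class from hiding losses on cross pairs. There are exponentially many bipartitions, but each is a vector $v$ whose cross pairs are detected by the quadratic forms $v^\top M^{ij}v$. One matrix potential controls them all.

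Matrix exponential weights come from [19]. They were applied to cuts and permutations in [13], with regret summed over *all* pairs, which would not suffice here. The second-order correction follows [7]. The treatment of negative $\omega_{ij}$ is related to the surrogate losses of [9].

**Halving.** The regret scales with the size of the smaller class. Split therefore behaves like an approximate halver of the AKS sorting network [2]. Repeated halving makes the number of misplaced points decay exponentially with distance from the boundary.

**The exponent $\kappa+1$.** Moving a mass $\zeta$ of points a distance $\varepsilon$ past the boundary costs the adversary about $\zeta\varepsilon$. Reversing the vote of a block of mass $\varepsilon$ takes $\zeta\approx\lambda\varepsilon$. Theorems 3 and 9 make the two directions precise.

## B Additional Related Work

Kane et al. [15] and Hopkins et al. [14] obtain exponential savings in total queries when comparisons reveal the order of a real-valued function from a known class. Theorem 8 shows that such savings are unavailable in general when only cross pairs are informative. Cui and Sato [8] use an additional oracle that compares uncertainties, and they repeat its queries.

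Noisy sorting [6, 11, 18] assumes a true total order. Approximation schemes for feedback arc set [16] do not, but their running time is exponential in the inverse accuracy, which here would have to shrink with $\gamma$ and $\varepsilon$. Our model is closer in spirit to semi-random graph partitioning [17], where the two sides of a planted cut are arbitrary.

## C Proofs of Theorems 3 and 4

Condition on the sample. For a set $U$ with positive part $P$ and negative part $N$, write
$$u=\min(|P|,|N|),\qquad B(U)=\sum_{i\in P,\,j\in N}(1-A(i,j)/\gamma)^+.$$
The *excess* of a division of $U$ into halves is the smaller of two counts: the positives in the lower half and the negatives in the upper half. The upper half then contains exactly $(|N|-|U|/2)^++\text{excess}$ negatives. If $u=0$, the excess is zero.

### C.1 Analysis of Split

Let $\{i_t,j_t\}$ be the pair drawn at step $t$. If it is a cross pair, name it so that $i_t\in P$, and put $\xi_t=z_{i_tj_t}\pi_t(i_t,j_t)$. Otherwise put $\xi_t=0$.

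**Lemma 10.** *Let the $M^{ij}$ be symmetric $p\times p$ matrices of operator norm at most $5/4$. Suppose $v^\top M^{ij}v=\mathbb 1\{i\in P,j\in N\}$ for all $i\ne j$. For every sequence of pairs and answers,*
$$\sum_t\xi_t\le\Xi:=\frac{\|v\|^2\log(p+1)}\eta+\eta\sum_t\max\big\{\|M^{i_tj_t}v\|^2,\|M^{j_ti_t}v\|^2\big\}.$$

*Proof.* Fix a step with pair $\{i,j\}$. Whatever the sign of $\omega_{ij}$,
$$|c_{ij}|\le\pi_t(i,j),\qquad c_{ij}\ge z_{ij}\pi_t(i,j),\qquad c_{ij}\omega_{ij}\le z_{ij}\pi_t(i,j)\,\omega_{ij}^+.$$
In particular, $|c_{ij}|+|c_{ji}|\le1$. Since $\pi_t(i,j)\omega_{ij}^+=\pi_t(j,i)\omega_{ji}^+$ and $z_{ij}=-z_{ji}$, we have $c_{ij}\omega_{ij}+c_{ji}\omega_{ji}\le0$. Hence $\operatorname{tr}(e^{H_t}G_t)\le1/T$.

We have $\|\eta G_t\|\le1/2$, and $e^{y-y^2}\le1+y$ for $y\ge-1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ therefore gives
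$$\operatorname{tr}e^{H_{t+1}}\le\operatorname{tr}e^{H_t}+\eta\operatorname{tr}(e^{H_t}G_t)\le\operatorname{tr}e^{H_t}+1/T.$$
Thus every eigenvalue of $H_{T+1}$ is at most $\log(p+1)$, and
$$\eta\sum_tv^\top G_tv-\eta^2\sum_t\|G_tv\|^2\le\|v\|^2\log(p+1).$$
Finally, $v^\top G_tv\ge\xi_t$ and $\|G_tv\|\le\max\{\|M^{ij}v\|,\|M^{ji}v\|\}$. ∎

**Lemma 11.** *Consider a call with $|U|=L$ and $u\ge1$, in the setting of Lemma 10. Let $I=\sum_{i\in P,j\in N}\bar\pi(i,j)$. Let $\Phi$ count the cross pairs of $U$ queried before or during the call.*

*(a) For any $\ell>0$, with probability at least $1-e^{-\ell}$ given the past,*
$$I\le B(U)+\Phi+c_0uL+\frac{L^2}{2\gamma T}\Big(\Xi+\frac\ell\eta\Big).$$

*(b) If $I\le B'+8c_0uL$ with $B'\ge0$, the excess is at most $u/64+256B'/L$.*

*Proof.* (a) Let $\mathbb E_t$ denote expectation given everything before the $t$-th pair is drawn. This information determines $\pi_t$. An unqueried cross pair still has mean answer $A(i,j)$, and
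$$A(i,j)\pi_t(i,j)\ge\gamma\big[\pi_t(i,j)-(1-A(i,j)/\gamma)^+\big].$$
Pairs already queried contribute zero. Summing over pairs and steps,
$$\sum_t\mathbb E_t\xi_t\ge\gamma T\binom L2^{-1}\big(I-\Phi-B(U)\big).$$

Also $\mathbb E_t\xi_t^2\le u(L-u)/\binom L2\le2u/L$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process
$$\exp\Big(\eta\sum_{\tau\le t}(\mathbb E_\tau\xi_\tau-\xi_\tau)-2\eta^2ut/L\Big)$$
is a supermartingale. With probability at least $1-e^{-\ell}$, it follows that
$$\sum_t\mathbb E_t\xi_t\le\Xi+2\eta uT/L+\ell/\eta.$$
Combine the two bounds and use $\eta=c_0\gamma$.

(b) Let $x$ count the positives in the lower half and $y$ the negatives in the upper half. We may assume $x,y\ge1$. These positives have total score at least $\binom x2+x|N|-I$. These negatives have total score at most $\binom y2+y(|N|-y)+I$.

The average score of the former is at most that of the latter. This gives $(x+y)/2\le I/x+I/y$, that is, $xy\le2I$. (The same factor two appears in [3].)

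If the excess is $f$, then $\{x,y\}=\{f,\ L/2-u+f\}$. Either $f\le u/64$, or $L/2-u+f\ge L/128$. In the second case,
$$f\le256I/L\le256B'/L+u/64.\qquad∎$$

### C.2 From Halving to an Ordering

The next lemma is deterministic. Let $k$ be the number of negatives in the list.

**Lemma 12.** *Number all rounds of step 2 consecutively. Suppose that in round $r$ every window is divided with excess at most $u/32+\beta_r$, where $u$ is its minority count and $\beta_r\ge0$. Put*
$$\Gamma^*=\sum_r\beta_r+17m'e^{-\Lambda}.$$
*At the end, at most $\Gamma^*$ negatives lie after position $k+w$, and at most $\Gamma^*$ positives lie at or before position $k-w$.*

*Proof.* Let $F(s)$ count the negatives after position $s$, and put $D(s)=F(s)-(k-s)^+$. For $s\ge k$, $D(s)$ counts the negatives after $s$. For $s\le k$, it counts the positives up to $s$. So $D$ is 1-Lipschitz, vanishes at $0$ and $m'$, and does not increase as $s$ moves away from $k$.

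Let $\psi(y)=\frac12\log(1+e^y)$. Its derivative is increasing and lies in $(0,1/2)$. Also $\psi'(y+2)\le e^2\psi'(y)$ and $y^+/2\le\psi(y)\le e^y/2$. At scale $b$, call $s$ *$(\Gamma,\rho)$-good* if
$$D(s)\le\Gamma+b\,\psi(\rho-|s-k|/b).$$

*One window.* Suppose $\rho\ge2$, both $s\pm b$ are $(\Gamma,\rho)$-good, and the window centered at $s$ is divided with excess at most $u/32+\beta$. We claim that $s$ becomes $(\Gamma+\beta,\rho-\frac12)$-good.

By reversing the list and exchanging the classes if necessary, assume $s\ge k$. Put $x=(s-k)/b$, $y=\rho-x$, $F_\pm=F(s\pm b)$ and $\alpha=1/32$. The window contains $F_--F_+$ negatives. After the division,
$$D(s)\le\max\{F_+,F_--b\}+\alpha\min\{F_--F_+,\ 2b-F_-+F_+\}+\beta.\tag4$$
In all cases $F_+\le\Gamma+b\psi(y-1)$.

If $x<1$, then $F_-=D(s-b)+(1-x)b$. As $\psi$ is $\frac12$-Lipschitz,
$$F_--b\le\Gamma+b[\psi(\rho-1+x)-x]\le\Gamma+b\psi(y-1).$$
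So (4) is at most $\Gamma+\beta+b[\psi(y-1)+\alpha]$. Since $y\ge1$, we have $\psi(y-\frac12)-\psi(y-1)\ge1/8$, and the claim follows.

If $x\ge1$, then $F_-\le\Gamma+b\psi(y+1)$. The right side of (4) equals
$$\max\{\alpha F_-+(1-\alpha)F_+,\ \ (1-\alpha)F_-+\alpha F_+-(1-2\alpha)b\}+\beta.$$
This is increasing in both $F_\pm$, so we may substitute their upper bounds. Those bounds differ by at most $b$, so the first term attains the maximum. The claim now follows from
$$\alpha[\psi(y+1)-\psi(y-1)]\le2\alpha e^2\psi'(y-1)\le\tfrac12\psi'(y-1)\le\psi(y-\tfrac12)-\psi(y-1).$$

*One scale.* Suppose that at the start of scale $b$ we have $D(s)\le\Gamma$ whenever $|s-k|\ge2\Lambda b$. For the first scale this holds vacuously with $\Gamma=0$. The Lipschitz property and the boundary values give $D(s)\le\Gamma+(2\Lambda b-|s-k|)^+$. Hence every $s$ is $(\Gamma,4\Lambda+2)$-good.

A round leaves $D$ unchanged at the endpoints of its windows. Each endpoint in the next round is either a center in this round or one of $0,m'$, which are always good. Apply the claim $8\Lambda$ times. At the end of the scale, every multiple of $b$ is $(\Gamma',5/2)$-good, where $\Gamma'$ is $\Gamma$ plus the $\beta_r$ of this scale.

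If $|s-k|\ge\Lambda b$, some multiple $s'$ of $b$ between $s$ and $k$ has $|s'-k|\ge(\Lambda-1)b$. Therefore
$$D(s)\le D(s')\le\Gamma'+\tfrac b2e^{7/2-\Lambda}\le\Gamma'+17be^{-\Lambda}.$$
This is the hypothesis for scale $b/2$. The scales sum to less than $m'$, and the last has $\Lambda b=w$. ∎

### C.3 Proof of Theorem 3

Inequality (2) ensures $g\le w/\Lambda$ and $q\le w$. There are at most $R$ rounds, each with at most $m'K$ comparisons. A call of Split takes time $\mathrm{poly}(g)$, and the binary search takes at most $J$ votes. This proves the resource bounds.

*Good events.* There are at most $Rm'/g\le n$ calls of Split. For each call we require three events.

1. Lemma 11(a) holds, if $u\ge1$.
2. Each point of the group belongs to at most $4K$ drawn pairs.
3. The group contains at most $g/2+g/128$ points from the minority class of its window.

The count in event 2 is binomial with mean $2K$, so that event fails with probability at most $ge^{-2K/3}\le ne^{-\ell}$. Event 3 fails with probability at most $e^{-g/8192}\le e^{-\ell}$, by Hoeffding's inequality for sampling without replacement. All events hold together with probability at least $1-n(n+2)e^{-\ell}\ge1-\delta/2$. Assume they do.

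*Groups.* For a 0/1 vector $x$, we have $x^\top Q^{ij}x=x_i(1-x_j)$. Also $\|Q^{ij}\|=(1+\sqrt2)/2<5/4$. So the matrices (1) satisfy Lemma 10 with either $v=(\mathbb 1_P,0)$ or $v=(0,\mathbb 1_N)$. Choose the one with $\|v\|^2=u$.

Then $\|M^{ij}v\|^2$ is at most twice the number of minority points in $\{i,j\}$. Since $\log(2g+1)\le\ell$, event 2 gives $\Xi\le u\ell/\eta+8\eta Ku$. For $u\ge1$, this implies $\Xi+\ell/\eta\le10\eta Ku$.

Over the whole run, each point is compared at most $4KR\le c_0g$ times. Hence $\Phi\le c_0ug$. Lemma 11 gives $I\le B(U)+7c_0ug$, so the excess of the group is at most $u/64+256B(U)/g$.

*Windows.* Say the minority of a window consists of $u$ positives, of which $u_j$ fall in group $U_j$. The excess of the window is $\sum_j[(u_j-g/2)^++\text{excess}(U_j)]$. By event 3, $(u_j-g/2)^+\le u_j/64$. Hence Lemma 12 applies with
$$\beta_r=\frac{256}g\sum_{\text{groups }U\text{ of round }r}B(U).$$

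We bound the expectation of this quantity without conditioning on the good events. In a round at scale $b$, a given pair shares a group with probability at most $g/(2b)$, whatever the past. Dummies contribute nothing to $B$. Averaging also over the sample gives $\mathbb E\beta_r\le128n^2\nu'/b$, and so
$$\mathbb E\sum_r\beta_r\le2^{11}\Lambda^2n^2\nu'/w.$$

Recall that $w>\varepsilon n/12$. By Markov's inequality, $\sum_r\beta_r\le\zeta n/192$ except with probability $O(\nu'\Lambda^2/(\varepsilon\zeta))$. Also $17m'e^{-\Lambda}\le\zeta n/192$. Thus
$$\Gamma^*\le\zeta n/96\le\lambda w/8.\tag5$$

*Labels.* By Markov's inequality, $\sum_{x\in S}(1-a(x)/\lambda)^+\le w/4$ except with probability $48\nu/\varepsilon$. A block lying entirely after position $k+w$ contains at most $\Gamma^*$ negatives. On such a block,
$$\sum_x\mathbb E[Y\mid x]\ge\sum_xa(x)-2\Gamma^*\ge\tfrac34\lambda w-\tfrac14\lambda w=\tfrac12\lambda w.$$

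The labels are independent of the ordering. By Maclaurin's inequality, the moment generating function of the vote sum is at most its value under sampling with replacement and fresh labels. Hoeffding's bound shows that the block votes $-1$ with probability at most $e^{-q\lambda^2/8}\le\delta/(2J)$. Blocks ending at or before position $k-w$ are symmetric.

The search visits at most $J$ distinct blocks. With probability $1-\delta/2$, all visited blocks of these two kinds vote correctly. Then $|tw-k|<2w$. Every position labeled negative is thus before $k-w$, and every position labeled positive is after $k+w$. At most $2\Gamma^*\le\zeta n$ points are mislabeled, and at most $6w\le\varepsilon n$ are unlabeled. Adding the failure probabilities gives (3). ∎

### C.4 Proof of Theorem 4

Apply Split directly to each window, without forming groups. Let $\mathcal H$ be the set of labelings of the window by $\mathbb C$, with dummies positive. Sauer's lemma gives $|\mathcal H|\le(n+1)^d$. Replace (1) by the diagonal matrix
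$$M^{ij}=\operatorname{diag}\big(\mathbb 1\{h(i)=1,h(j)=-1\}\big)_{h\in\mathcal H}.$$
Take $\ell=d\log(6n^2/\delta)$. For a window of length $L$, take $T=\lceil C_1RL\ell/(\gamma^2\zeta n)\rceil$, where $C_1$ is a large constant. The total number of steps over all calls is $T_{\rm all}=\tilde O(md/(n\zeta\gamma^2))$.

Apply Lemma 10 with $v$ the unit vector of the true labeling. Except with probability $e^{-\ell}$, at most $4uT/L+3\ell$ of the drawn pairs are cross pairs. Then $\Xi+\ell/\eta\le3\ell/\eta+4\eta uT/L$. Since $\Phi\le T_{\rm all}$, Lemma 11 bounds the excess by
$$\frac u{64}+\frac{256(B(S)+T_{\rm all})}L+\frac{384L\ell}{\gamma\eta T}.$$

There are at most $n$ calls, so this holds for all of them with probability $1-\delta/2$. For large $C_1$, Lemma 12 applies with
$$\sum_r\beta_r\le2^{11}\Lambda^2\,\frac{B(S)+T_{\rm all}}w+\frac{\zeta n}{600}.$$
The assumption on $n$ makes the $T_{\rm all}$ term at most $\zeta n/600$. Markov's inequality does the same for the $B(S)$ term, within the failure probability allowed by (3). So (5) holds, and the label analysis is unchanged. ∎

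## D Proofs for A²-ADGWC and PAC-ADGWC

**Confidence.** It suffices to give a procedure that, with probability $0.9$, has error at most $\varepsilon'=\varepsilon/5$ and stays within its comparison budget.

Run $t=O(\log(1/\delta))$ independent copies, interleaving their comparisons, until $0.8t$ have finished. With probability $1-\delta/2$, at most $0.2t$ copies fail. The total budget is then respected, and at least $0.6t$ of the outputs are accurate.

Estimate the pairwise distances between outputs on $O(\log(t/\delta)/\varepsilon')$ fresh unlabeled points. With probability $1-\delta/2$, distances at most $2\varepsilon'$ are estimated below $3\varepsilon'$, and distances above $4\varepsilon'$ are estimated above it. Return an output within estimated distance $3\varepsilon'$ of at least $0.6t$ outputs. Every accurate output qualifies. Every qualifying output is within $4\varepsilon'$ of an accurate one, so its error is at most $\varepsilon$.

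We use the relative VC bound (see [12]). With probability $1-\delta$, every $h\in\mathbb C$ has error at most twice its empirical disagreement with $h^*$, plus $C(d\log n+\log(1/\delta))/n$.

**Proof of Theorem 5.** Run $i_0=\lceil\log_2(1/\varepsilon')\rceil$ iterations, each with confidence parameter $1/(100i_0)$. Choose $n_i$ with $\varepsilon_in_i=\tilde\Theta(d+\lambda^{-2}+\gamma^{-2})$, large enough for (2) and for the additive term of the VC bound to be at most $2\varepsilon_i$.

We show by induction that $h^*\in V_i\subseteq\mathbb C_{2^{-i}}$. If ADGWC succeeds, $h^*$ is retained. Any retained $h$ agrees with $h^*$ outside $\mathrm{DIS}(V_{i-1})$, so the two differ on at most $(\varepsilon_i+2\zeta_i)n_i\le3\varepsilon_in_i$ sample points. The VC bound then gives error at most $8\varepsilon_i=2^{-i}$.

Since $2^{-(i-1)}\ge\varepsilon/5$, the region $\mathrm{DIS}(V_{i-1})$ has mass $O(\theta\varepsilon_i)$. By a Chernoff bound, ADGWC receives $m_i=O(\theta\varepsilon_in_i)$ points. Theorem 3 gives the label bound and the second comparison bound. Enlarging $n_i$ and using Theorem 4 gives the first, because $m_i/(n_i\zeta_i)=O(\theta/\lambda)$.

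The total failure probability is at most
$$0.03+C\sum_{i\le i_0}\Big(\frac\nu{\varepsilon_i}+\frac{\nu'\log^2(1/(\lambda\varepsilon_i))}{\lambda\varepsilon_i^2}\Big).$$
The sum is at most a constant times its last term, so the total is below $0.1$ for small $c$. ∎

**Proof of Theorem 6.** Put $\varepsilon_0=\varepsilon/20$. Run ADGWC with parameters $\varepsilon_0,\zeta$ and confidence parameter $0.01$ on a whole sample of size $n=\tilde\Theta((s+\lambda^{-2}+\gamma^{-2})/\varepsilon)$. For small $c$, it succeeds with probability $0.97$. Give $\mathcal L$ $s$ independent uniform draws from the labeled points.

At least $n/2$ points are labeled, so all drawn labels are correct with probability at least $1-2s\zeta\ge0.99$. Let $\hat h$ be the output of $\mathcal L$ on the same draws with their true labels. With probability $0.99$, it errs on at most an $\varepsilon_0$ fraction of the labeled points, and hence on at most $2\varepsilon_0n$ sample points.

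It remains to bound its true error. Fix the internal randomness of $\mathcal L$. Each of the $n^s$ index sequences determines a hypothesis that is independent of at least $n-s\ge3n/4$ sample points. If its error exceeds $4\varepsilon_0$, it errs on at most $2\varepsilon_0n$ of those points with probability at most $e^{-\varepsilon_0n/6}$. For our $n$, the union bound is below $0.01$.

So the output has error at most $4\varepsilon_0=\varepsilon/5$ with probability at least $0.9$. If $\mathcal L$ is proper, use the VC bound in place of the union bound, with $\varepsilon_0/2$ as the ADGWC parameter. ∎

**Proof of Corollary 7.** Take $\lambda=\Theta(\varepsilon^{\kappa-1})$ so that $\nu\le c\varepsilon$. The assumption forces $A\ge0$ on almost all positive–negative pairs. Hence Condition 2 holds with $\nu'=\mu'\gamma^\alpha$ for every $\gamma$. An inverse-polynomial $\gamma$ meets the requirement of Theorem 6. ∎

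## E Proofs of Lower Bounds

### E.1 Proof of Theorem 8

Take $d$ blocks of $M$ instances, each instance having mass $2\varepsilon/d$. Put the remaining mass on one instance that is always negative. A hypothesis has exactly one positive in each block. The VC dimension is $d$, and $\theta\le2M$.

Set $A(x,x')=\gamma(h^*(x)-h^*(x'))/2$, and draw $h^*$ uniformly. We strengthen the learner by letting it query any instance or pair with fresh answers. Let its budgets be $n_L=dM/400$ labels and $n_C=dM/(4000\gamma^2)$ comparisons.

Call a block *overused* if it receives more than $20n_L/d$ label queries or takes part in more than $40n_C/d$ comparisons. At most $d/10$ blocks are overused in any run.

Fix a block and the positives of all other blocks. Stop the learner just before this block becomes overused. Let $E_j$ be the event that it queries the label of point $j$ of the block, or finishes and declares $j$ the only positive in the block. Consider three laws of the stopped run.

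- Under $\mathbb P_j$, point $j$ is the positive of the block.
- Under $\mathbb P_j'$, comparisons are as in $\mathbb P_j$, but all labels in the block are negative.
- Under $\mathbb P_0$, the whole block is negative for both oracles.

The first two agree until the label of $j$ is queried, so $\mathbb P_j(E_j)=\mathbb P_j'(E_j)$. Also $\sum_j\mathbb P_0(E_j)\le20n_L/d+1$.

The laws $\mathbb P_0$ and $\mathbb P_j'$ differ only on comparisons involving $j$. Each contributes at most $\gamma^2$ to the KL divergence, so $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j')\le80\gamma^2n_C/d$. By Pinsker's and Jensen's inequalities,
$$\frac1M\sum_j\mathbb P_j(E_j)\le\frac{20n_L/d+1}M+\sqrt{\frac{40\gamma^2n_C}{dM}}\le0.2.$$

Counting overused blocks as well, the expected number of correctly classified blocks is at most $0.3d$. With probability at least $0.4$, more than $d/2$ blocks therefore contain a mistake, and the error exceeds $\varepsilon$. ∎

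### E.2 Proof of Theorem 9

Let $\rho$ be the least power of two that is at least $\min(\lambda,1/2)$. Then $\rho\le2\lambda$ and $\lambda\le\rho/(1-\rho)\le1$. Let $Q$ be the least power of two that is at least $5(n+1)^2/\lambda$. Put $t=\lfloor(d-1)/\log_2Q\rfloor$. We may assume $t\ge1$, and we show that $t-1$ labels do not suffice.

*The instance.* Spread mass $8\varepsilon$ uniformly on the field $\mathbb F_Q$. Put the rest on one positive instance that has a noise-free label and beats every field element. Comparisons between field elements are fair coins.

Fix $W\subset\mathbb F_Q$ of size $\rho Q$. For a sign $\sigma$ and a polynomial $f$ of degree less than $t$, define on $\mathbb F_Q$
$$h_{\sigma,f}(x)=\begin{cases}-\sigma,&f(x)\in W,\\ \sigma,&f(x)\notin W,\end{cases}\qquad\mathbb E[Y\mid x]=\begin{cases}-\sigma,&f(x)\in W,\\ \sigma\rho/(1-\rho),&f(x)\notin W.\end{cases}$$
The class has at most $2Q^t$ members, so its VC dimension is at most $d$. We have $a\ge\lambda$ everywhere, so $\nu=0$. Moreover $a=1$ outside a set of mass $8\varepsilon$, which gives the Tsybakov claim.

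Draw $\sigma$ and $f$ uniformly. The fraction of field elements with $f(x)\in W$ has mean $\rho$, so it is at most $100\rho$ with probability $0.99$. In that case Condition 2 holds for every $\gamma$ with $\nu'=(8\varepsilon)^2\cdot100\rho\le C\lambda\varepsilon^2$.

*The learner's error.* Draw a uniform test point $X\in\mathbb F_Q$. With probability at least $0.9$, no field element appears twice among the pool and $X$. Condition on such a pool and test point, on the learner's randomness, and on all comparisons. These are independent of $(\sigma,f)$.

The values of $f$ at any $t$ distinct points are independent and uniform. Given $\sigma$, a label has mean $-\sigma\rho+\sigma\rho=0$. Hence the labels of any $t-1$ field elements in the pool, together with $h^*(X)$, are independent fair signs. Applying this to each possible transcript shows that an adaptive learner misclassifies $X$ with conditional probability $1/2$.

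Let $\Delta$ be the fraction of $\mathbb F_Q$ that the learner misclassifies. Then $\mathbb E\Delta\ge0.45$, so $\Pr[\Delta>1/8]>0.37$. With probability above $0.36$, the error exceeds $\varepsilon$ and the bound on $\nu'$ holds. Some fixed $(\sigma,f)$ therefore has both required properties. ∎
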